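# How much can optimal weights lose in block iterative methods?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nikazad and Abbasi proposed a sequential and a simultaneous block iterative method in which every step uses the weights that minimize the error. We determine how much this stepwise optimality can lose over a whole run. Consider a uniquely solvable linear system with $n$ unknowns and $q\ge3$ blocks. We count the cycles needed to reduce every initial error by $e^{-L}$, $L\ge1$, rounding counts below $L$ up to $L$. The competitor is the sequential method with fixed weights and a fixed relaxation parameter $\lambda\in(0,2)$. Against convex weights, the sequential optimal method loses a factor $O(q^3)$, whatever the size of the system and the accuracy, and this order is attained. Against nonnegative weights with block sums at most $p$ and block operators of norm at most one, the sharp factor is $q^2\min\{n,pq,L\}^{\alpha}$, where $\alpha=\frac2\pi\arctan\big(\frac{\lambda}{2-\lambda}\cot\frac\pi q\big)$. For the simultaneous method it is $q$ times smaller. All constants depend only on $\lambda$, and the matching examples require $n$ and $pq$ to exceed such a constant.

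*Keywords:* block iterative methods, optimal weights, Kaczmarz's method, lower bounds.
*2020 MSC:* Primary 65F10; Secondary 47A10, 47A12.

## 1. Introduction

Large linear systems, such as those of image reconstruction, are often solved by projecting onto the hyperplanes of the individual equations. A block iterative method divides the equations into $q$ blocks, and each step combines the projections of one block with certain weights. The classical choice is a convex combination [1]. Larger weights are also used, subject to a bound on the norm of the block operator, see, e.g., [4].

Nikazad and Abbasi [13] proposed to choose in every step the weights that bring the iterate closest to a solution. For linear equations they identified the resulting sequential method with block Kaczmarz. Their Remark 2.5 shows by a picture that convex weights can nevertheless be ahead after two steps. This raises the question of how far such a loss can accumulate.

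We answer the question for uniquely solvable linear systems, $q\ge3$, and competing weights that do not change from cycle to cycle. Block Kaczmarz can need of order $q^3$ times as many cycles as fixed convex weights on the same blocks, taken in the same order. It never loses more, provided that the competitor is charged at least $L$ cycles for the accuracy $e^{-L}$. We also find the sharp factor for larger weights and for the simultaneous method of [13]. The main step is a lower bound on the number of cycles with fixed weights, valid on every such system.

Exact error bounds are known for alternating projections onto two subspaces [11] and for simultaneous projections [15]. For cyclic projections onto three or more subspaces, [2, 3] give upper bounds in terms of a generalized Friedrichs angle. Feshchenko [7] found the best such bound for one cycle, to first order in the ill-conditioned limit. For the related coordinate descent method, Sun and Ye [16] showed that the cyclic order can lose a quadratic factor against the random order, and Gürbüzbalaban et al. [9] found classes on which it wins. These results concern worst cases or special classes. They do not limit how fast the best weights can be on an arbitrary given system, and we know of no earlier sharp bound of that kind for $q\ge3$.

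Several ideas below come from earlier work. The numerical range of a product of projections lies in a sector [6, 3], and its exact extent was found in [10]. Lemma 3.2(b) is a resolvent variant for weighted and relaxed steps. Our use of triangular forms and function theory follows the theory of Volterra operators [8]. The fractional power in Lemma 4.3 is suggested by Lyubich's Ritt operators with one-point spectrum [12].

The paper is organized as follows. Section 2 states the algorithms. Section 3 proves the lower bound (Theorem 3.5) and the comparison with optimal weights (Theorem 3.6). Section 4 constructs systems that attain these bounds (Theorem 4.4) and treats convex weights (Corollary 4.5).

## 2. Preliminaries and algorithms

Let $Ax=b$ have a unique solution $x^*\in\mathbb R^n$. Its rows $a^i$ have unit length, and their indices are partitioned into blocks $B_1,\dots,B_q$, $q\ge3$. Put $P_i(x)=x+(b_i-\langle a^i,x\rangle)a^i$, and let $O_s(x)$ be the point nearest to $x^*$ in
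$$x+\operatorname{span}\{P_i(x)-x\}_{i\in B_s}.$$
The two methods of [13] are the following.

**Algorithm 2.1. Sequential, optimal weights**
**Initialization:** $x^0\in\mathbb R^n$.
**Iterative Step:** $x^{k+1}=O_q\circ\cdots\circ O_1(x^k)$.

**Algorithm 2.2. Simultaneous, optimal weights**
**Initialization:** $y^0\in\mathbb R^n$.
**Iterative Step:** $y^{k+1}$ is the point nearest to $x^*$ in $\operatorname{span}\{O_1(y^k),\dots,O_q(y^k)\}$.

If the rows of a block are orthonormal, then $O_s$ is the block Kaczmarz step, that is, the projection onto the solution set of the block. Indeed, this projection equals $x+\sum_{i\in B_s}(P_i(x)-x)$, and it is nearest to $x^*$ even in $x+\operatorname{span}\{a^i\}_{i\in B_s}$.

We compare these methods with the following one, where $0<\lambda<2$.

**Algorithm 2.3. Sequential, fixed weights**
**Initialization:** $x^0\in\mathbb R^n$.
**Iterative Step:** Put $x^{k,0}=x^k$ and $x^{k+1}=x^{k,q}$, where
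$$x^{k,s}=x^{k,s-1}+\lambda\sum_{i\in B_s}w_i\big(P_i(x^{k,s-1})-x^{k,s-1}\big),\qquad s=1,\dots,q.$$

Let $M_s=\sum_{i\in B_s}w_i\,a^i(a^i)^T$. For an integer $p\ge1$, the weights are *$p$-admissible* if
$$w_i\ge0,\qquad \|M_s\|\le1,\qquad \operatorname{tr}M_s=\sum_{i\in B_s}w_i\le p\quad\text{for all }s.$$
Convex weights are $1$-admissible. Put
$$T=(I-\lambda M_q)\cdots(I-\lambda M_1),\qquad S=I-T,$$
and let $\mu$ be the smallest eigenvalue of $\sum_sM_s$. A cycle of Algorithm 2.3 multiplies the error by $T$. If $\mu=0$, then $T$ fixes a nonzero vector and the method fails. We therefore assume $\mu>0$. Then $\|T\|<1$, since each factor shortens every vector that it does not fix.

For $L\ge1$, let $N_{\rm seq}$, $N_{\rm sim}$ and $N_w$ be the least numbers of cycles after which Algorithms 2.1, 2.2 and 2.3, respectively, have reduced the norm of every initial error by the factor $e^{-L}$. We write
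$$\kappa=\frac{\lambda}{2-\lambda},\quad \tau_\ell=\kappa\cot\frac\pi\ell,\quad \alpha=\alpha_q=\frac2\pi\arctan\tau_q,\quad \nu=\min\{n,pq,L\}.$$
For $\lambda=1$ we have $\alpha=1-2/q$. The letters $c,C$ denote positive constants that depend only on $\lambda$. Since $\cot(\pi/\ell)\ge\ell/6$ for $\ell\ge3$,
$$\tau_\ell\ge\kappa\ell/6,\qquad 1-\alpha_q\le C/q.\tag{2.1}$$
The spectral radius is denoted by $\rho$ and the Frobenius norm by $\|\cdot\|_F$. Complex inner products are linear in the first argument.

We need two matrix estimates. The first is a case of Carleman's inequality.

**Lemma 2.4.** *(a) If $V$ is strictly triangular, then $\|(I-V)^{-1}\|\le\exp\big((1+\|V\|_F^2)/2\big)$.*

*(b) If $T$ is an $n\times n$ matrix with $\|T\|\le1$, then $\|T^k\|\le3^{n}\big((1+\rho(T))/2\big)^k$.*

**Proof.** (a) The squared singular values $x_j$ of $I-V$ have product $1$ and satisfy $\sum(x_j-1)=\|V\|_F^2$. Hence $\sum(x_j-1-\log x_j)=\|V\|_F^2$. Every term is nonnegative, so $-\log x_j\le1+\|V\|_F^2$.

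(b) Take $T$ in upper triangular Schur form, and let $U_t=\operatorname{diag}(e^{ijt})_j$ and $Z=\operatorname{diag}(3^j)_j$. Then $ZTZ^{-1}$ is the average of $U_t^*TU_t$ against the Poisson kernel of radius $1/3$. This kernel is at least $1/2$, and the unweighted average is the diagonal of $T$. Thus $\|ZTZ^{-1}\|\le(1+\rho(T))/2$. □

## 3. Lower bounds for the block iterative methods

Throughout this section the weights are $p$-admissible. We begin with a guarantee for the optimal weights, obtained by the usual argument for cyclic projections (cf. [3]).

**Lemma 3.1.** *We have $N_{\rm seq}\le3q^2L/\mu$ and $N_{\rm sim}\le3qL/\mu$.*

**Proof.** Let $e_0,\dots,e_q$ be the errors during a cycle of Algorithm 2.1, and put $t_s=\|e_{s-1}-e_s\|$. The vector $e_s$ has least norm in an affine set that contains $e_{s-1}$ and $(I-M_s)e_{s-1}$. Therefore
$$t_s^2=\|e_{s-1}\|^2-\|e_s\|^2\ge\|M_s^{1/2}e_{s-1}\|^2.$$
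It follows that $\|M_s^{1/2}e_0\|\le t_1+\dots+t_s$, so $\mu\|e_0\|^2\le q^2\sum t_s^2$. Hence a cycle multiplies the squared error by at most $1-\mu/q^2$.

In Algorithm 2.2, the new iterate is at least as close to $x^*$ as each $O_s(y^k)$. Averaging the same one-step estimate over $s$ gives the factor $1-\mu/q$. Both claims follow, since $\mu\le q$. □

Put $\tau=\tau_q$ and $\beta=(1+q\kappa)/\tau$. Note that $\pi\le\beta\le C$.

**Lemma 3.2.** *(a) $\|S^{-1}\|\ge1/(2\kappa\mu)$.*

*(b) For every unit vector $y\in\mathbb C^n$ and every $|\zeta|\le1/2$,*
$$|\operatorname{Im}\zeta|/\tau-\operatorname{Re}\zeta-\beta|\zeta|^2\le2\beta\|(S-\zeta)y\|.\tag{3.1}$$

**Proof.** For any $y\in\mathbb C^n$ put $y_0=y$ and
$$z_s=\lambda M_sy_{s-1},\qquad y_s=y_{s-1}-z_s,\qquad g_s=\langle z_s,y_{s-1}\rangle.$$
Then $g_s$ is real and $\|z_s\|^2\le\lambda g_s$. The quantity
$$D=\|y\|^2-\|Ty\|^2=\sum_s\big(2g_s-\|z_s\|^2\big)$$
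therefore satisfies
$$\sum_s\|z_s\|^2\le\lambda\sum_sg_s\le\kappa D,\qquad D\le2\operatorname{Re}\langle Sy,y\rangle.\tag{3.2}$$

(a) Let $u$ be a unit eigenvector of $\sum M_s$ for $\mu$, and take $y=S^{-1}u$. The Cauchy–Schwarz inequality and (3.2) give
$$1=\Big|\lambda\sum_s\langle M_sy_{s-1},u\rangle\Big|^2\le\lambda\mu\sum_sg_s\le2\kappa\mu\|y\|.$$

(b) Let $z=Sy=\sum z_s$ and $z_s'=z_s-z/q$. Since $y=y_{s-1}+\sum_{t<s}z_t$,
$$\operatorname{Im}\langle z,y\rangle=\operatorname{Im}\sum_{t<s}\langle z_s,z_t\rangle=\operatorname{Im}\sum_{t<s}\langle z_s',z_t'\rangle+\operatorname{Im}\langle z,v\rangle,$$
where $v=\sum_t\frac{q+1-2t}{q}z_t$. Expand $z_s'=\sum_{j=1}^{q-1}\omega^{js}\hat z_j$ with $\omega=e^{2\pi i/q}$. Summing geometric series gives
$$\sum_{t<s}\langle z_s',z_t'\rangle=q\sum_{j=1}^{q-1}\frac{\|\hat z_j\|^2}{\bar\omega^j-1}.$$
Here $|\operatorname{Im}(\bar\omega^j-1)^{-1}|\le\frac12\cot(\pi/q)$ and $q\sum\|\hat z_j\|^2\le\sum\|z_s\|^2$. Thus
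$$|\operatorname{Im}\langle z,y\rangle|\le\tau D/2+|\langle z,v\rangle|.\tag{3.3}$$

By (3.2) we have $(\sum\|z_s\|)^2\le q\kappa D\le q\kappa$. Hence $\|v\|\le\sqrt{q\kappa}\le\beta\tau/2$, and
$$|\langle y,v\rangle|\le\sum_sg_s+\sum_{t<s}\|z_s\|\|z_t\|=\frac D2+\frac12\Big(\sum_s\|z_s\|\Big)^2\le\frac{\beta\tau D}2.$$
Let $\delta=\|z-\zeta y\|$. Then $D/2\le\operatorname{Re}\zeta+\delta$, and (3.3) yields
$$|\operatorname{Im}\zeta|-\delta\le\tau(1+\beta|\zeta|)(\operatorname{Re}\zeta+\delta)+\beta\tau\delta/2.$$
This implies (3.1), because $|\zeta|\le1/2$ and $1+\tau\le\beta\tau$. □

The next lemma turns an exponentially large resolvent bound into a polynomial one.

**Lemma 3.3.** *Let $0<\gamma\le1$ and $\Lambda\ge1$. Suppose that $S-\zeta$ is invertible and*
$$\|(S-\zeta)^{-1}\|\le e^\Lambda/\gamma\quad\text{for all }|\zeta|\le\gamma/2.\tag{3.4}$$
*Then $\gamma\le C\mu\Lambda^\alpha$.*

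**Proof.** Put $R=\gamma/(8\beta)$, $r=R(2\Lambda)^{-\alpha}$ and
$$\Omega=\{\xi:0<|\xi|<R,\ |\arg\xi|<\alpha\pi/2\}.$$
For $\xi\in\overline\Omega$ let $\eta=\xi-r$ and $\zeta=\eta/(1-\beta\eta)$. Then $|\beta\eta|\le1/4$ and $|\zeta|\le\gamma/2$. So $\Phi(\xi)=(S-\zeta)^{-1}$ is holomorphic near $\overline\Omega$, and $\Phi(r)=S^{-1}$.

On the two straight sides of $\Omega$, the left side of (3.1) equals
$$\frac{|\operatorname{Im}\eta|/\tau-\operatorname{Re}\eta}{|1-\beta\eta|^2}=\frac r{|1-\beta\eta|^2}\ge\frac r2.$$
Hence $\|\Phi\|\le4\beta/r$ there. On the circular arc, (3.4) gives $\|\Phi\|\le e^\Lambda\cdot4\beta/r$.

The map $\xi\mapsto(\xi/R)^{1/\alpha}$ takes $\Omega$ to a half disc and $r$ to $1/(2\Lambda)$. The harmonic measure of the arc at $r$ is therefore $\frac4\pi\arctan\frac1{2\Lambda}\le\frac2{\pi\Lambda}$. The function $\log\|\Phi\|$ is subharmonic, so it is bounded by the harmonic average of its boundary values [14]. Thus
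$$\|S^{-1}\|\le e^{2/\pi}\,4\beta/r\le C\Lambda^\alpha/\gamma.$$
Lemma 3.2(a) completes the proof. □

We now verify (3.4) in two ways. The second shows that the total weight can replace the dimension.

**Lemma 3.4.** *Condition (3.4) holds*

*(a) with $\gamma=L/k$ and $\Lambda=3L$, if $\|T^k\|\le e^{-L}$ and $1\le L\le k$;*

*(b) with $\gamma=1-\rho(T)$ and $\Lambda=C\min\{n,pq\}$.*

**Proof.** (a) We have $\|T^j\|\le e^{-L\lfloor j/k\rfloor}\le e^{L-\gamma(j+1)}$. The series $\sum_{j\ge0}T^j(1-\zeta)^{-j-1}$ therefore gives
$$\|(S-\zeta)^{-1}\|\le\frac{e^L}{e^\gamma(1-\gamma/2)-1}\le\frac{4e^L}\gamma.$$

(b) Let $X=\gamma(S+\gamma)^{-1}$. Since $\operatorname{Re}\langle Sy,y\rangle\ge0$, we have $\|X-I/2\|\le1/2$. We first prove that
$$\|X-X^T\|_F^2\le\min\{n,\,25\kappa pq\}.\tag{3.5}$$
The bound $n$ follows from $\|X-X^T\|\le1$.

Stack the matrices $(\lambda M_s)^{1/2}$ into a $qn\times n$ matrix $\mathcal R$. Write $\mathcal R\mathcal R^T=\mathcal D+\mathcal L+\mathcal L^T$, with $\mathcal D$ block diagonal and $\mathcal L$ strictly block lower triangular. In the notation of Lemma 3.2, the vector $\xi=((\lambda M_s)^{1/2}y_{s-1})_s$ satisfies $(I+\mathcal L)\xi=\mathcal Ry$ and $Sy=\mathcal R^T\xi$. Hence
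$$S=\mathcal R^TZ\mathcal R,\qquad Z=(I+\mathcal L)^{-1}=I-E,$$
where $E$ is strictly block lower triangular. Taking traces in
$$Z+Z^T=Z^T(2I-\mathcal D+\mathcal R\mathcal R^T)Z$$
gives $2qn\ge\operatorname{tr}(2I-\mathcal D)+\operatorname{tr}\big(E^T(2I-\mathcal D)E\big)$. Since $\|\mathcal D\|\le\lambda$ and $\operatorname{tr}\mathcal D\le\lambda pq$, we obtain $\|E\|_F^2\le\kappa pq$.

Let $E_0$ arise from $E$ by replacing the singular values above $1/2$ by zero. Then $\operatorname{rank}(E-E_0)\le4\kappa pq$. Put $S_0=\mathcal R^T(I-E_0)\mathcal R$ and $X_0=\gamma(S_0+\gamma)^{-1}$. We have $\operatorname{Re}\langle S_0y,y\rangle\ge\frac12\|\mathcal Ry\|^2$, so $\|X_0-I/2\|\le1/2$. Thus $X-X_0$ has norm at most $1$ and rank at most $4\kappa pq$, and
$$\|X-X_0\|_F\le2\sqrt{\kappa pq}.$$
For $y=X_0x$ we have $\|\mathcal Ry\|^2\le2\gamma\operatorname{Re}\langle x-y,y\rangle\le\gamma\|x\|^2/2$. Consequently
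$$X_0-X_0^T=\gamma^{-1}(\mathcal RX_0)^T(E_0-E_0^T)(\mathcal RX_0)$$
has Frobenius norm at most $\sqrt{\kappa pq}$. The triangle inequality proves (3.5).

Now let $|\zeta|\le\gamma/2$ and $\chi=1+\zeta/\gamma$, so that $S-\zeta=(S+\gamma)(I-\chi X)$. Every eigenvalue $z$ of $S$ has $|z|\ge\gamma$. The eigenvalues $(z-\zeta)/(z+\gamma)$ of $I-\chi X$ therefore have modulus at least $1/4$.

In a Schur basis write $X=X_1+X_2$, with $X_1$ diagonal and $X_2$ strictly triangular. Then $\|X_2\|_F^2\le\frac12\|X-X^T\|_F^2$. Moreover $I-\chi X=(I-\chi X_1)(I-V)$, where $V$ is strictly triangular and $\|V\|_F\le6\|X_2\|_F$. Lemma 2.4(a) gives
$$\|(S-\zeta)^{-1}\|\le\frac4\gamma\exp\Big(\frac12+9\|X-X^T\|_F^2\Big),$$
and (3.5) finishes the proof. □

**Theorem 3.5.** *For every system as in Section 2, all $p$-admissible weights and all $L\ge1$,*
$$1-\rho(T)\le C\mu\min\{n,pq\}^\alpha,\qquad \max\{N_w,L\}\ge\frac{cL}{\mu\,\nu^\alpha}.$$

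**Proof.** The first estimate follows from Lemmas 3.3 and 3.4(b). Let $k=\max\{N_w,\lceil L\rceil\}$, so that $\|T^k\|\le e^{-L}$. Lemmas 3.3 and 3.4(a) give $L/k\le C\mu L^\alpha$. Also $1-\rho(T)\ge1-e^{-L/k}\ge L/(2k)$, so the first estimate gives $L/k\le C\mu\min\{n,pq\}^\alpha$. Finally, $k\le2\max\{N_w,L\}$. □

**Theorem 3.6.** *Under the same assumptions,*
$$N_{\rm seq}\le Cq^2\nu^\alpha\max\{N_w,L\},\qquad N_{\rm sim}\le Cq\,\nu^\alpha\max\{N_w,L\}.$$

**Proof.** Combine Lemma 3.1 with Theorem 3.5. □

## 4. Examples for the linear feasibility problem

In our examples the solution set of each block is a line, and these lines are the edges of a thin regular pyramid. The optimal weights move slowly around the pyramid. The fixed weights select a few equations from each block, chosen so that the slow part of $T$ is triangular to first order, with unusually favorable eigenvalues.

### 4.1. Three lemmas

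Let $Y$ be a Euclidean space. For $s=1,\dots,q$, let $F_s:\mathbb R^d\to\mathbb R^{r_s}$ and $G_s:Y\to\mathbb R^{r_s}$ be linear, where $r_s\ge0$. Assume that
$$G_sG_s^T=I,\qquad \bigcap_s\ker G_s=\{0\}.\tag{4.1}$$
The product of the maps $I-\lambda G_s^TG_s$ then has norm less than one. Hence, for each $x\in\mathbb R^d$, the recursion
$$\varrho_s=F_sx+G_sv_{s-1},\qquad v_s=v_{s-1}-\lambda G_s^T\varrho_s\tag{4.2}$$
has exactly one solution with $v_q=v_0$. We define the *reduced matrix* $H$ of the family by $Hx=\lambda\sum_sF_s^T\varrho_s$.

**Lemma 4.1.** *For $h>0$, let $M_s$ be the orthogonal projection of $\mathbb R^d\oplus Y$ onto the row space of $(\sqrt hF_s,\ G_s)$. If $H$ has the single eigenvalue $\eta>0$, then $\rho(T)=1-\eta h+o(h)$ as $h\to0$.*

**Proof.** Write points as $(x,\sqrt h\,v)$. With $\varrho=(I+hF_sF_s^T)^{-1}(F_sx+G_sv)$, the map $I-\lambda M_s$ sends $x$ to $x-\lambda hF_s^T\varrho$ and $v$ to $v-\lambda G_s^T\varrho$. Thus $T$ is similar to
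$$\begin{pmatrix}I-hT_{11}&-hT_{12}\\T_{21}&T_{22}\end{pmatrix},$$
where the $T_{ij}$ are continuous at $h=0$. At $h=0$ we have $\|T_{22}\|<1$ and $H=T_{11}+T_{12}(I-T_{22})^{-1}T_{21}$.

As $h\to0$, exactly $d$ eigenvalues tend to $1$, and the others stay in a disc of radius less than one. If $z$ is one of the former, eliminating $v$ shows that $(1-z)/h$ is an eigenvalue of $T_{11}+T_{12}(z-T_{22})^{-1}T_{21}$. This matrix tends to $H$, so $(1-z)/h\to\eta$. □

For $t>0$, call a real $d\times d$ matrix $H$ *$t$-sectorial* if $|\operatorname{Im}\langle H\xi,\xi\rangle|\le t\operatorname{Re}\langle H\xi,\xi\rangle$ for all $\xi\in\mathbb C^d$. Factoring the symmetric part, we can write such a matrix as
$$H=R^T(I-K)R,\qquad K^T=-K,\quad\|K\|\le t,\tag{4.3}$$
where $R$ and $K$ are real and $R$ has $r=\operatorname{rank}H$ rows.

**Lemma 4.2.** *Let $\ell\ge3$, and let $H$ be $t$-sectorial of rank $r$, with $t\le\tau_\ell$. Then $H$ is the reduced matrix of a family $(F,G_j)_{j=1}^\ell$ that satisfies (4.1) and has $r$ rows in each step. The space $Y$ is a complex subspace of $\mathbb C^r$, regarded as real, and $G_j^T=\omega^jG_\ell^T$ with $\omega=e^{2\pi i/\ell}$. For $u\in\mathbb R^d$,*
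$$\langle Hu,u\rangle\le2\kappa\ell\|Fu\|^2\le(1+t^2)\langle Hu,u\rangle.\tag{4.4}$$

**Proof.** The Hermitian matrix $I+iK/\tau_\ell$ is positive semidefinite. Let $W$ be its square root, and put
$$Y=W\mathbb C^r,\qquad G_j^T\xi=\omega^jW\xi,\qquad F=(2\kappa\ell)^{-1/2}(I-K^2)^{1/2}R.$$
Then $G_jv=\operatorname{Re}(\bar\omega^jWv)$, so $G_jG_j^T=I$. The ranges of the $G_j^T$ span $Y$ because $\omega$ is not real. This gives (4.1), and (4.4) follows from the definition of $F$.

In (4.2), try $\varrho_j=\varrho$ and $v_{j-1}=\lambda\omega^jW\varrho/(1-\omega)$. This sequence is periodic and satisfies the second equation. Since $1/(1-\omega)=\frac12+\frac i2\cot(\pi/\ell)$, we have $G_jv_{j-1}=\frac\lambda2(I-K/\kappa)\varrho$. The first equation thus becomes $Fx=\frac{2-\lambda}2(I+K)\varrho$, which determines $\varrho$. The reduced matrix is
$$2\kappa\ell F^T(I+K)^{-1}F=R^T(I-K)R=H.\qquad\square$$

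The following decomposition lets us realize a suitable matrix of order $d$ with only $O(d+q)$ rows.

**Lemma 4.3.** *For $q\ge3$ and $d\ge2$ there are a unit vector $u\in\mathbb R^d$ and real $d\times d$ matrices $H_0,\dots,H_J$, $J\le2d$, with the following properties.*

*(a) The sum $\sum_{j=0}^JH_j$ has a single eigenvalue, which is at least $1/2$.*

*(b) $H_0$ is $\min\{1,\tau_3\}$-sectorial, has rank at most $3$, and satisfies $0<\langle H_0u,u\rangle\le Cd^{-\alpha}$.*

*(c) For $j\ge1$, $H_j$ is $\tau_{\ell_j}$-sectorial, has rank at most $2$, and satisfies $\langle H_ju,u\rangle=0$. The $\ell_j$ are integers with $3\le\ell_j\le q$ and $\sum_j\ell_j\le Cd$.*

**Proof.** *Step 1: a triangular matrix.* On the closed unit disc put
$$v=(1-z)^{\alpha/2},\qquad f(z)=\frac{v^2}{1+v}.$$
We have $|v|\le\sqrt2$ and $|\arg v|\le\alpha\pi/4$. Hence $|f(z)|\le|1-z|^\alpha$ and $|f'(z)|\le\alpha|1-z|^{\alpha-1}$. Integrating the latter bound shows that $t\mapsto f(e^{it})$ has modulus of continuity at most $\pi\delta^\alpha$ at scale $\delta$. From $1/f=v^{-2}+v^{-1}$ we get, for $z\ne1$,
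$$|\arg f(z)|\le\alpha\pi/2,\qquad |\tan\arg f(z)|\le\frac4{|v|}\le4\Big(\frac2{|1-z|}\Big)^{1/2}.\tag{4.5}$$

Let $\phi(t)=(e^{-ijt})_{j=1}^d$, and define
$$\Gamma=\frac1{2\pi}\int_{-\pi}^{\pi}f(e^{it})\phi(t)\phi(t)^*\,dt.$$
This is a real lower triangular Toeplitz matrix with diagonal $f(0)=1/2$.

Take $u_j$ proportional to $\sin(\pi j/(d+1))$, and put $u_0=u_{d+1}=0$. Then
$$\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{it}|^2|\phi^*u|^2dt=\sum_{j=0}^d(u_{j+1}-u_j)^2\le(\pi/d)^2.$$
The inequalities of Bessel and Jensen give $\|\Gamma u\|,\|\Gamma^Tu\|\le(\pi/d)^\alpha$. With $P=I-uu^T$ it follows that $\|\Gamma-P\Gamma P\|\le2\pi d^{-\alpha}$.

*Step 2: quadrature.* Let $\Gamma'$ be the average of the same integrand over the $2d$ nodes $t=\pi j/d$, $-d<j\le d$. As linear functions of $f$, both $\Gamma$ and $\Gamma'$ have norm at most $\|f\|_\infty$, and they agree on trigonometric polynomials of degree at most $d$. By Jackson's theorem [5], the uniform distance from $f$ to these polynomials is at most an absolute constant times its modulus of continuity at scale $1/d$. Therefore
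$$\Delta=\Gamma-P\Gamma'P\quad\text{satisfies}\quad\|\Delta\|\le C_0d^{-\alpha},$$
with $C_0$ absolute.

For $1\le j\le d$, let $H_j$ be the contribution of the nodes $\pm\pi j/d$ to $P\Gamma'P$, counting the node $\pi$ once. The node $0$ contributes nothing. Each $H_j$ is real, has rank at most $2$, and annihilates $u$. By (4.5) it is $\min\{\tau_q,4\sqrt{d/j}\}$-sectorial. By (2.1) we can choose $\ell_j\le\min\{q,\,3+24\kappa^{-1}\sqrt{d/j}\}$. The sum of these integers is at most $Cd$.

*Step 3: the remainder.* Put $t_0=\min\{1,\tau_3\}$ and $\sigma=8C_0d^{-\alpha}/t_0$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{u,\Delta u,\Delta^Tu\}$, and define
$$H_0=\frac\sigma2(\Pi+uu^T)+(\Delta-P\Delta P),\qquad H_*=\sigma P-\frac\sigma2(\Pi-uu^T)+P\Delta P.$$
Then $H_0=\Pi H_0\Pi$ and $H_*=PH_*P$. On the ranges of $\Pi$ and $P$, respectively, each is a symmetric matrix bounded below by $\sigma/2$, plus a matrix of norm at most $\sigma t_0/4$. So both are $t_0$-sectorial. Also $0<\langle H_0u,u\rangle\le2\sigma$, which proves (b).

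Write $H_*$ as in (4.3). Then $Ru=0$. The real normal form of $K$ splits $H_*$ into at most $d$ matrices, each of which is $t_0$-sectorial, has rank at most $2$, and annihilates $u$. We append them to the list with $\ell_j=3$, which gives (c). The sum of all the matrices is $\Gamma+\sigma I$, which gives (a). □

### 4.2. Sharpness of the bounds

**Theorem 4.4.** *For every $\lambda\in(0,2)$ there is $n_0$ with the following property. Let $q\ge3$, $p\ge1$, $L\ge1$ and $\min\{n,pq\}\ge n_0$. Then there are a uniquely solvable system with at most $n$ unknowns and $q$ blocks of orthonormal rows, and $p$-admissible weights $w_i\in\{0,1\}$, such that*
$$L\le N_w\le\frac{CL}{\mu\,\nu^\alpha},\qquad N_{\rm seq}\ge cq^2\nu^\alpha N_w,\qquad N_{\rm sim}\ge cq\,\nu^\alpha N_w.$$
*For $p=1$ the weights are convex.*

**Proof.** *The rows with weight one.* Put $(p',q')=(p,q)$ if $p\ge6$, and $(p',q')=(6,\lfloor q/6\rfloor)$ otherwise. Let
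$$d=\lfloor\min\{c_1n,\ c_1pq,\ 2L\}\rfloor,$$
where $c_1=c_1(\lambda)\le1/13$ is small. For $n_0$ large we have $q'\ge3$, $p'q'\ge pq/10$ and $d\ge2$. Write $\alpha'=\alpha_{q'}$. Then
$$q'\ge cq,\qquad d^{\alpha'}\ge c\nu^\alpha.\tag{4.6}$$
For $p\le5$ the second inequality uses $d\le5q$ and (2.1).

Apply Lemma 4.3 with $q'$ in place of $q$. By Lemma 4.2, realize $H_0$ with $q'$ steps and each $H_j$, $j\ge1$, with $\ell_j$ steps. Let $Y$ be the orthogonal sum of the spaces of these families.

We distribute the steps among $q'$ groups. Step $s$ of the family for $H_0$ goes to group $s$. To the other families we give consecutive disjoint intervals of integers, of lengths $\ell_j$. Reduced modulo $q'$, each interval selects $\ell_j$ different groups, and we place the steps of its family in these groups in increasing order.

Let $(F_s,G_s)$ consist of all rows in group $s$. Their number is at most $5+2\sum_j\ell_j/q'$, which is at most $p'$ if $c_1$ is small. Condition (4.1) holds. The recursion (4.2) decouples over the summands of $Y$, so the reduced matrix is $\sum_jH_j$.

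If $p\ge6$, the groups are our blocks. Otherwise we split each group into six consecutive blocks with at most one row each, and add $q-6q'$ empty blocks to the last group. The reduced matrix is unchanged: the rows of $G_s$ are orthonormal, so processing one of them does not alter the residual of another. If some blocks are empty, we add one coordinate to $Y$ and give each of them the row that reads this coordinate. This does not affect the reduced matrix either. The dimension of $\mathbb R^d\oplus Y$ is at least $4$ and at most $9d+7\le13d\le n$.

*The system.* Fix a small $h>0$, and put
$$\bar u=(u,0),\qquad u^s=(u,\,-\sqrt h\,G_s^TF_su),\qquad s=1,\dots,q'.$$
All rows of $(\sqrt hF_s,\ G_s)$ annihilate $u^s$. By (4.4) and Lemma 4.3(c), only the family for $H_0$ contributes to $F_su$. Hence the $u^s$ are the vertices of a regular $q'$-gon with center $\bar u$, in a plane orthogonal to $\bar u$. By (4.4), Lemma 4.3(b) and (4.6), the angle $\psi$ between $u^s$ and $\bar u$ satisfies
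$$0<\tan^2\psi=h\|F_su\|^2\le\frac{Ch}{q\nu^\alpha}.\tag{4.7}$$

For each block in group $s$, choose an orthonormal basis of the span of its rows of $(\sqrt hF_s,\ G_s)$, and give these vectors weight one. Extend them to an orthonormal basis of $(u^s)^\perp$, and give the new vectors weight zero. These bases are the blocks of $A$. The weights are $p$-admissible, and they are convex if $p=1$.

Choose a unit vector $x^*$ orthogonal to the three-dimensional span of the $u^s$, and put $b=Ax^*$. A block in group $s$ has the solution set $x^*+\mathbb Ru^s$. So $x^*$ is the only solution, and the optimal step for this block is the projection onto that line.

*Algorithm 2.3.* By Lemmas 4.1 and 4.3(a), we have $e^{-1}\le\rho(T)\le1-h/4$ for small $h$. Lemma 2.4(b) gives $\|T^k\|\le3^{13d}e^{-kh/8}$. Since $d\le2L$,
$$L\le N_w\le CL/h.\tag{4.8}$$
The distance from $\bar u$ to each line $\mathbb Ru^s$ is $\sin\psi$. Hence $\mu\le q\sin^2\psi\le Ch\nu^{-\alpha}$, and the first claim follows.

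*Algorithm 2.1.* The angle between consecutive lines has cosine $1-2\sin^2\psi\sin^2(\pi/q')$. Starting from $x^*+u^{q'}$, each cycle multiplies the error by the $q'$-th power of this number. For small $h$, (4.7) therefore gives
$$N_{\rm seq}\ge\frac{Lq'}{4\pi^2\tan^2\psi}\ge cq^2\nu^\alpha\frac Lh.$$
Together with (4.8), this proves the second claim.

*Algorithm 2.2.* Start from $y^0=x^*+t_0\bar u$. Suppose that $y^k\in\operatorname{span}\{x^*,\bar u\}$, and put $t_k=\langle y^k,\bar u\rangle$. The blocks return the points $x^*+t_k\cos^2\psi\,u^s$.

The rotation by $2\pi/q'$ in the plane spanned by the vectors $u^s-\bar u$ permutes these points and fixes $x^*$. It therefore fixes $y^{k+1}$, the projection of $x^*$ onto their span. Averaging over the powers of the rotation shows that $y^{k+1}$ is a multiple of their centroid. Thus
$$y^{k+1}=\frac{x^*+t_k\cos^2\psi\,\bar u}{1+t_k^2\cos^4\psi}.$$
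The relative error after $k$ cycles is at least $t_k/t_0$. As $t_0\to0$, this tends to $\cos^{2k}\psi\ge e^{-k\tan^2\psi}$. Hence
$$N_{\rm sim}\ge\frac L{\tan^2\psi}\ge cq\,\nu^\alpha\frac Lh,$$
and (4.8) gives the last claim. □

**Corollary 4.5.** *Fix $\lambda\in(0,2)$ and $q\ge\max\{3,n_0\}$. Taking the supremum over all uniquely solvable systems with $q$ blocks, all fixed convex weights and all $L\ge1$, we have*
$$cq^3\le\sup\frac{N_{\rm seq}}{\max\{N_w,L\}}\le Cq^3,\qquad cq^2\le\sup\frac{N_{\rm sim}}{\max\{N_w,L\}}\le Cq^2.$$

**Proof.** For $p=1$ we have $\nu^\alpha\le q$, so Theorem 3.6 gives the upper bounds. For the lower bounds use Theorem 4.4 with $p=1$ and $n=L=q$. By (2.1), $q^\alpha\ge cq$. □

**Remark 4.6.** Zero weights are not essential in Corollary 4.5. Since $\|T^{N_w+1}\|<e^{-L}$, we can perturb the weights to positive rational convex weights while increasing $N_w$ by at most one. Repeating equations then makes the weights equal within each block, without changing Algorithms 2.1 and 2.2. If repeated equations are allowed, plain averaging within the blocks can therefore beat the sequential optimal weights by a factor of order $q^3$.

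## 5. Conclusions

On uniquely solvable linear systems with $q\ge3$ blocks, and with the competitor charged at least $L$ cycles, the sequential optimal weights lose at most a factor of order $q^3$ against fixed convex weights. Against $p$-admissible weights the factor is $q^2\min\{n,pq,L\}^\alpha$, and for the simultaneous optimal weights it is $q\min\{n,pq,L\}^\alpha$. These orders are attained once $n$ and $pq$ exceed a constant depending on $\lambda$. In particular, without a bound on the sum of the weights, the loss is unbounded already for three blocks. We have not treated competing weights that change from cycle to cycle, inconsistent systems, or general convex sets.
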